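\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\CO}{\mathcal O}
\newcommand{\tJ}{\widetilde J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mar}{\operatorname{mar}}

\title{Quantum Optimal Control with Optimal Dependence on the Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the quantum query complexity of finding a stationary control for the Schr\"odinger equation depends on the precision. For a $d$-sparse system and duration $T$, our algorithm satisfies the first-order optimality condition within $\gamma$ at every time, using $\tO(dT^{3/2}/\gamma^2)$ queries. The earlier algorithms of Li and Wang and of He et al.\ have precision exponents $3$ and $23/8$. In the normalization of Li and Wang, where the gradient tolerance is $\epsilon$, we improve their bound by a factor $\sqrt T/\epsilon$ and need no smoothness assumption on the control. The exponent $2$ also suffices for second-order stationarity. Finally, we prove that every quantum algorithm needs $\widetilde\Omega(T/\gamma^2)$ queries, even when $T$ is only polylogarithmic in $1/\gamma$.
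\end{abstract}

\section{Introduction}

Designing a pulse that steers a molecule or a quantum device is an optimization problem in which each evaluation of the objective requires a solution of the Schr\"odinger equation \cite{BCR}. A quantum computer can produce these solutions efficiently, but it pays for every digit that it reads out of them. The cost of the optimization is therefore governed by the precision and by the duration of the pulse.

We follow the formulation of quantum optimal control (QOC) by Li and Wang \cite{LW}. An $n$-qubit state evolves by
\begin{equation}\label{eq:tdse}
i\partial_t|\psi\rangle=(H_0-u(t)\mu)|\psi\rangle,\qquad |\psi(0)\rangle=|\psi_0\rangle ,
\end{equation}
and the real control $u$ is chosen to maximize
\begin{equation}\label{eq:J}
J(u)=f(u)-\alpha\int_0^Tu(t)^2\,dt,\qquad f(u)=\langle\psi(T)|O|\psi(T)\rangle .
\end{equation}
The Hermitian matrices $H_0,\mu,O$ are $d$-sparse. They are given by oracles $\mathcal P_{H_0},\mathcal P_\mu,\mathcal P_O$ for the positions and values of their nonzero entries, and a unitary $U_{\psi_0}$ prepares $|\psi_0\rangle$. A \emph{query} is a call to any of these four oracles, possibly controlled or inverted.

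Let $g_u(t)$ be the $L^2$ gradient of $f$. The optimality condition for \eqref{eq:J} is that the residual $r_u=g_u-2\alpha u$ vanishes.

\begin{problem}\label{prob}
Let $\|H_0\|,\|\mu\|,\|O\|\le1$, $T\ge1$, $\alpha\ge2/T$ and $0<\gamma\le1$. Find a \emph{$\gamma$-stationary} control, meaning one with $\frac1T\int_0^Tr_u(t)^2dt\le\gamma^2$.
\end{problem}

Li and Wang work with the nodal values of a piecewise linear control on $N$ intervals of length $\delta=T/N$. They require $\|\nabla\tJ\|\le\epsilon$, where $\tJ$ is the discretized objective \eqref{eq:Jt} and the norm is Euclidean. The two tolerances are related by
\begin{equation}\label{eq:dict}
\epsilon=\gamma\sqrt{T\delta},
\end{equation}
and we prove our bounds for both criteria. The main theorem of \cite{LW} assumes $u\in\mathrm C^2$ and uses $\tO(dLT^2/\epsilon^3)$ queries, with the Lipschitz bound $L=\delta(T+2\alpha)$. He, Li, Li, Li, Wang and Wang \cite{He} treat open systems as well, and lower the exponent to $23/8$ by acceleration. This is the best exponent that we know of. Both algorithms estimate each gradient from scratch.

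\medskip\noindent\textbf{Main Contributions.}
We show that the correct exponent is $2$.

\begin{theorem}[Summary of Theorems \ref{thm:upper}, \ref{thm:second} and \ref{thm:lower}]\leavevmode
\begin{enumerate}
\item[(i)] Problem~\ref{prob} can be solved with probability at least $2/3$ using $\tO(dT^{3/2}/\gamma^2)$ queries, even with the guarantee $|r_u(t)|\le\gamma$ for all $t$. On any mesh, $\|\nabla\tJ\|\le\epsilon$ can be reached with $\tO(d\delta T^{5/2}/\epsilon^2)$ queries.
\item[(ii)] A second-order stationary point of $\tJ$ can be found with $\tO(dT^{5/2}/\gamma^2)$ queries.
\item[(iii)] If $T$ and $1/\gamma$ exceed a fixed polynomial in $\log(T/\gamma)$, then Problem~\ref{prob} requires $\widetilde\Omega(T/\gamma^2)$ queries, already for polylogarithmic $d$ and $n$. The same holds for the mesh problem when $N\ge\gamma^{-1/2}$.
\end{enumerate}
\end{theorem}

Taking $T$ polylogarithmic in (iii) excludes every bound of the form $\mathrm{poly}(d,n,T,\alpha)\,\gamma^{-2+c}$ with $c>0$. A gap of $\sqrt T$ remains in the dependence on $T$, and we do not close it. Table~\ref{tab} gives the comparison in the normalization of \cite{LW}.

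\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & Mesh size $\delta$ & Mesh of \cite{LW}: $\delta=\sqrt{\epsilon/T}$\\\hline
Li and Wang \cite{LW} & $d\delta(T+2\alpha)T^2/\epsilon^3$ & $d(T+2\alpha)T^{3/2}/\epsilon^{5/2}$\\\hline
He et al.\ \cite{He} & \multicolumn{2}{c|}{$dT^2/\epsilon^{23/8}$ (stated without smoothness constants)}\\\hline
Theorem~\ref{thm:upper} & $d\delta T^{5/2}/\epsilon^2$ & $dT^2/\epsilon^{3/2}$\\\hline
Lower bound, Theorem~\ref{thm:lower} & $\delta T^2/\epsilon^2$ & $T^{3/2}/\epsilon^{3/2}$\\\hline
\end{tabular}
\caption{Queries needed to reach $\|\nabla\tJ\|\le\epsilon$, omitting logarithms.}\label{tab}
\end{table}

The algorithm has three ingredients. First, the whole function $g_u$ can be estimated uniformly in time at the price of about $T$ of its values, however rough $u$ is. Second, the difference $g_{u+h}-g_u$ is cheaper to estimate by a factor $\|h\|_1$. Third, a thresholded ascent reaches a stationary point along a path of $L^1$ length $\CO(1/\gamma)$ for every $\alpha$. Following the gradient along this path costs only as much as $\tO(1/\gamma)$ fresh gradients. The lower bound forces an algorithm to solve about $1/\gamma$ counting problems, each of cost about $T/\gamma$.

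\medskip\noindent\textbf{Related work.}
Combining Hamiltonian simulation with the gradient estimation of Gily\'en, Arunachalam and Wiebe \cite{GAW} for QOC is due to \cite{LW}. Huggins et al.\ \cite{Hug} used gradient estimation to obtain correlation functions at finitely many times. Lemma~\ref{lem:grad} is a multilevel version of their idea.

Updating a gradient by estimated differences is the principle of SPIDER \cite{Spider}. Its quantum versions for stochastic optimization have precision exponents $5/2$ \cite{SZ} and $7/3$ \cite{LGHL}. They subtract two stochastic gradients that share a random seed, an oracle that QOC does not supply. We use an interpolation formula instead, in the spirit of the finite differences of \cite{GAW} and of parameter-shift rules \cite{WIWL}. The arrangement of differences in a binary tree is borrowed from private optimization \cite{Arora}.

The lower bounds for stationary points in \cite{CDHS,ZL} concern black-box functions in dimension polynomial in the inverse precision, and the query bounds for coherent training in \cite{WEP} concern global search. Our construction uses a hidden path, as in \cite{Vav,HY,HZ}, the parity chain of \cite{BACS}, and the adversary method \cite{Amb,HLS}. The additional work is to make each step of the path expensive, and to realize the landscape by \eqref{eq:tdse} without creating other stationary points.

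\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|_p$ for the norm of $L^p[0,T]$ and $\|\cdot\|$ for the Euclidean or operator norm. The symbol $\tO$ hides powers of the logarithms of the parameters, including the inverse failure probability. As in \cite{LW}, control values are kept in quantum random access memory. A lookup is counted as $\tO(1)$ gates. The query bounds do not depend on this convention.

\section{Preliminaries}

\subsection{Derivatives of the objective function}

Let $U(t,s)$ be the propagator of \eqref{eq:tdse} and let $O(t)=U(T,t)^\dagger OU(T,t)$. For Hermitian $A$ with $\|A\|\le1$, define
\[
g^A_u(t)=i\langle\psi(t)|[O(t),A]|\psi(t)\rangle .
\]
By Duhamel's formula, adding $-y(t)A$ to the Hamiltonian changes $f$ by $\int yg_u^A$ to first order. In particular $g_u=g_u^\mu$. Put $\nu=\frac i2[H_0,\mu]$, so that $\|\nu\|\le1$.

\begin{lemma}\label{lem:der}
The mixed derivative of $f$ along $k$ perturbations $-h_j(t)A_j$ with $\|A_j\|\le1$ is at most $2^k\prod_j\|h_j\|_1$ in absolute value. Moreover, for $k\ge0$,
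\[
|D^k_ug^A_u(t)[h_1,\dots,h_k]|\le2^{k+1}\prod_j\|h_j\|_1,\qquad \partial_tg_u=2g_u^\nu .
\]
In particular $|g_u|\le2$ and $|\partial_tg_u|\le4$ for every integrable $u$.
\end{lemma}

\begin{proof}
The mixed derivative of $U(T,0)$ is a sum of $k!$ time-ordered integrals whose domains tile $[0,T]^k$. Its norm is thus at most $\prod_j\|h_j\|_1$. The Leibniz rule for $U^\dagger OU$ has $2^k$ terms, which gives the first bound. The second follows by adding a direction $-y(t)A$ and taking the supremum over $\|y\|_1\le1$. Finally,
\[
g_u(t)=i\langle\psi_0|[O(0),U(t,0)^\dagger\mu U(t,0)]|\psi_0\rangle ,
\]
and differentiating in $t$ replaces $\mu$ by $i[H_0-u\mu,\mu]=2\nu$.
\end{proof}

\subsection{Approximation of the objective function}

Let $b_0,\dots,b_N$ be the hat functions at the nodes $t_j=j\delta$, and let $m_j=\int b_j\in\{\delta/2,\delta\}$. A \emph{mesh control} is a function $u=\sum_ju_jb_j$. Its discrete norms $|u|_1=\sum_jm_j|u_j|$ and $|u|_2=(\sum_jm_ju_j^2)^{1/2}$ dominate $\|u\|_1$ and $\|u\|_2$, and $|u|_1\le\sqrt T|u|_2$. The discretized objective and its gradient are
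\begin{equation}\label{eq:Jt}
\tJ(u)=f(u)-\alpha|u|_2^2,\qquad \partial_j\tJ=m_jr_j,\qquad r_j=\frac1{m_j}\int g_ub_j-2\alpha u_j .
\end{equation}
Since $\sum_jm_j^2\le T\delta$ and $g_u$ is $4$-Lipschitz,
\begin{equation}\label{eq:mesh}
\|\nabla\tJ\|\le\sqrt{T\delta}\,\max_j|r_j|,\qquad \|r_u\|_\infty\le\max_j|r_j|+8\delta .
\end{equation}

\subsection{Optimization method}

Given estimates $\hat r_j$ of the residuals, we use the soft-thresholded step
\begin{equation}\label{eq:step}
v_j=\frac{\operatorname{sgn}(\hat r_j)\,(|\hat r_j|-\gamma/2)_+}{2\alpha},\qquad h=\min\Big\{1,\frac{\gamma}{16|v|_1}\Big\}\,v .
\end{equation}
The step is called \emph{short} if $|v|_1\le\gamma/16$, in which case $h=v$. Otherwise it is \emph{full}.

\begin{lemma}\label{lem:step}
Suppose $|\hat r_j-r_j|\le\gamma/8$ for all $j$. Then $\tJ(u+h)\ge\tJ(u)+\gamma|h|_1/4$, so a full step gains at least $\gamma^2/64$. After a short step, all residuals $r_j$ are at most $\gamma$ in absolute value.
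\end{lemma}

\begin{proof}
If $h_j\ne0$, it has the sign of $\hat r_j$ and $\alpha|h_j|\le|\hat r_j|-\gamma/2$. Hence $r_jh_j-\alpha h_j^2\ge3\gamma|h_j|/8$. By Lemma~\ref{lem:der} and $|h|_1\le\gamma/16$,
\[
\tJ(u+h)-\tJ(u)\ge\sum_jm_j(r_jh_j-\alpha h_j^2)-2|h|_1^2\ge\gamma|h|_1/4 .
\]
After a short step, the $j$th residual is at most $|\hat r_j-2\alpha v_j|+\gamma/8+4|v|_1\le7\gamma/8$.
\end{proof}

\section{Quantum algorithm and complexity analysis}

\subsection{Simulation and estimation primitives}

We use three known results. Their implementation errors enter the cost only logarithmically, so we take them smaller than the failure probability divided by the number of calls.

\begin{lemma}[{\cite[Lemma 48 and Theorem 30]{GSLW}}]\label{lem:be}
If $A$ is $d$-sparse and $\|A\|\le1$, then a unitary with $A/2$ as its top left block can be implemented with $\tO(d)$ queries and $\tO(dn)$ gates.
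\end{lemma}

Products and sums of these block-encodings give one of $\nu$, with constant normalization and the same cost.

\begin{lemma}[Rescaled Dyson series, {\cite[Section 4]{BCSWW} and \cite{LowW}}]\label{lem:sim}
Let $H(t)=H_0-v(t)\mu-y(t)A$, where the three matrices have block-encodings of constant normalization and $v,y$ are tabulated piecewise linear functions. Given a piecewise constant bound $\lambda\ge1+|v|+|y|$, the propagator over $[0,T]$ can be implemented with $\tO(\|\lambda\|_1)$ uses of the block-encodings and $\tO(n\|\lambda\|_1)$ further gates.
\end{lemma}

Jumps are allowed: they can be smoothed with negligible $L^1$ error, and slopes enter the cost logarithmically. For fixed $\lambda$, the circuit depends on $v$ and $y$ only through lookups, so it can be run on a superposition of tables.

\begin{lemma}[{\cite[Theorem 25]{GAW}; see also \cite[Theorems 1 and 4]{Hug}}]\label{lem:gaw}
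Let $F:\R^M\to[0,1]$ be analytic, with all partial derivatives of order $k$ bounded by $2^k$. Suppose a unitary, on input $|z\rangle$, sets a flag qubit with probability $F(z)$. For $\beta\le1$, all entries of $\nabla F(0)$ can be estimated within $\beta$ using $\tO(\sqrt M/\beta)$ calls to this unitary and its inverse, as many reflections on its workspace, and $\tO(M)$ further gates. All queried points satisfy $\max_j|z_j|=\tO(M^{-1/2})$.
\end{lemma}

\subsection{Quantum gradient estimation, uniformly in time}

\begin{lemma}\label{lem:grad}
Let $G=\sum_ac_ag_{v_a}$ have $\tO(1)$ terms, where the $v_a$ are mesh controls with $|v_a|_1=\tO(T)$. Call $W=\sum_a|c_a|$ its weight. A piecewise constant $\widehat G$ with $\|\widehat G-G\|_\infty\le\beta$ can be computed with high probability using $\tO(dT^{3/2}W/\beta)$ queries and $\tO(dnT^{3/2}W/\beta+N)$ gates.
\end{lemma}

\begin{proof}
By scaling, assume $W=1$. If $\beta\ge2$, return $0$. Otherwise it suffices to achieve error $\CO(\beta)$. Write $G^A=\sum_ac_ag^A_{v_a}$.

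We first estimate averages. Divide $[0,T]$ into $M$ equal intervals $I$, and let $A\in\{\mu,\nu\}$. Let $f_a(z)$ be the final expectation of $O$ under the Hamiltonian
\[
H_0-v_a(t)\mu-y_z(t)A,\qquad y_z=\sum_Iz_I\mathbf 1_I/|I| .
\]
Prepare the index $a$ with probability $|c_a|$, simulate, and apply a Hadamard test to the block-encoding of $\operatorname{sgn}(c_a)O/2$. This sets a flag with probability $F(z)=\frac12+\frac14\sum_ac_af_a(z)$. By Lemma~\ref{lem:der}, $F$ satisfies the hypothesis of Lemma~\ref{lem:gaw}, and $4\partial_IF(0)$ is the average of $G^A$ over $I$.

At the queried points, $|y_z|=\tO(\sqrt M/T)$. The cellwise maximum of $|v_a|$ has integral at most $2|v_a|_1$. So one bound $\lambda$ with $\|\lambda\|_1=\tO(T+\sqrt M)$ serves for all $a$ and $z$. All $M$ averages are therefore obtained within $\beta'\le1$ using
\begin{equation}\label{eq:avg}
\tO\big(d(T+\sqrt M)\sqrt M/\beta'\big)
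\end{equation}
queries.

Now let level $l$ consist of $2^l\lceil T\rceil$ equal intervals, for $0\le l\le l_*=\lceil\log_2(4/\beta)\rceil$. At level $0$, estimate the averages of $G$ within $\beta/2$. At level $l\ge1$, estimate the averages of $G^\nu$ within $2^l\beta/(8l_*)\le1$. Since $G'=2G^\nu$, this gives the increment of $G$ across each interval of level $l$ within $\beta/l_*$.

Let $t$ lie in a level-$0$ interval with left endpoint $t'$. Up to an error $4\cdot2^{-l_*}\le\beta$, the difference $G(t)-G(t')$ is a sum of at most one increment from each level. We thus know the function $G-G(t')$ on that interval within $2\beta$. Adjusting its mean to the estimated average gives $G$ within $5\beta$.

By \eqref{eq:avg}, level $l$ costs $\tO(d(T^{3/2}2^{-l/2}+T)/\beta)$ queries, and we sum over $l$. The total number of intervals is $\CO(T/\beta)$ and the tables take $\tO(N)$ operations to prepare, which gives the gate count.
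\end{proof}

\subsection{Differences of gradients}

As written, $g_{u+h}-g_u$ has weight $2$. It can be rewritten with weight proportional to $|h|_1$ by using controls farther out along the same line.

\begin{lemma}\label{lem:diff}
For every mesh control $h$ and integer $p\ge1$, there are at most $2p+1$ explicit coefficients $c_a$ and multiples $h_a$ of $h$, with $|h_a|_1\le\max\{p,|h|_1\}$, such that for all $u$
\[
\Big\|g_{u+h}-g_u-\sum_ac_ag_{u+h_a}\Big\|_\infty\le4^{-p},\qquad\sum_a|c_a|\le16p\,|h|_1 .
\]
\end{lemma}

\begin{proof}
If $|h|_1>1/4$, use the two original terms. Otherwise assume $h\neq0$, and put $s=2|h|_1\le1/2$ and $e=h/s$. Since $|e|_1=1/2$, all derivatives of $\varphi(x)=g_{u+xe}(t)$ are bounded by $2$. Interpolate $\varphi$ at the integers $-p,\dots,p$. The error at $s$ is at most
\[
\frac{2s\prod_{k=1}^p(k^2-s^2)}{(2p+1)!}\le\frac{(p!)^2}{(2p+1)!}\le4^{-p}.
\]
For $a\ne0$, the Lagrange weight $c_a$ of the node $a$ satisfies
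\[
|c_a|\le\frac{s\,(p!)^2}{|s-a|\,(p+a)!\,(p-a)!}\le2s .
\]
The Lagrange weights sum to one. After $\varphi(0)$ is subtracted, the node $0$ therefore has coefficient $c_0=-\sum_{a\ne0}c_a$. Take $h_a=ae$. The total weight is at most $8ps$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $u^{(0)},\dots,u^{(k_{\max})}$ be adaptively chosen mesh controls with $k_{\max}=\CO(\gamma^{-2})$, $|u^{(k)}|_1\le T+1$ and $|u^{(k)}-u^{(k-1)}|_1\le\gamma/16$. With high probability, the following functions can be estimated uniformly within $\beta$, each as soon as $u^{(k)}$ is known:
\begin{enumerate}
\item[(a)] all $g_{u^{(k)}}$, using $\tO(dT^{3/2}/(\gamma\beta))$ queries in total;
\item[(b)] all $g_{u^{(k)}+h}-g_{u^{(k)}}$, for a fixed $h$ with $|h|_1\le1$, using $\tO(dT^{3/2}|h|_1/(\gamma\beta))$ queries in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_k$ be the $k$th function to be estimated. Let $k^-$ be $k$ with its lowest nonzero binary digit cleared. Estimate $G_0$ directly. For $k\ge1$, estimate $G_k-G_{k^-}$ and add the result to the stored estimate of $G_{k^-}$. Each output is a sum of at most $2+\log_2k_{\max}$ estimates, so accuracy $\beta/(2+\log_2k_{\max})$ suffices for each. A union bound covers the failures.

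Each binary digit contributes at most $k_{\max}$ to $\sum_k(k-k^-)$. Hence
\[
\sum_k|u^{(k)}-u^{(k^-)}|_1\le\frac\gamma{16}\,k_{\max}(1+\log_2k_{\max})=\tO(1/\gamma).
\]
In case (a), Lemma~\ref{lem:diff} with logarithmic $p$ makes the total weight of all estimated functions $\tO(1/\gamma)$. In case (b), $G_0$ has weight $\tO(|h|_1)$, and $G_k-G_{k^-}$ is a mixed second difference. The coefficients in Lemma~\ref{lem:diff} do not depend on $u$, so the lemma can be applied once in each direction. This gives weight $\tO(|h|_1|u^{(k)}-u^{(k^-)}|_1)$. Lemma~\ref{lem:grad} completes both cases.
\end{proof}

\subsection{Proof of the main theorem}

\begin{algorithm}[ht]
\caption{Thresholded ascent with a tracked gradient}\label{alg}
Set $u^{(0)}=0$\;
\For{$k=0,\dots,\lfloor128/\gamma^2\rfloor$}{
Abort if $|u^{(k)}|_1>T$\;
Estimate $g_{u^{(k)}}$ within $\gamma/8$ by Lemma~\ref{lem:track}(a), and form $\hat r_j$ from \eqref{eq:Jt}\;
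Set $u^{(k+1)}=u^{(k)}+h$, with $h$ from \eqref{eq:step}\;
If the step was short, return $u^{(k+1)}$\;}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under the assumptions of Problem~\ref{prob}, and for every $N$, Algorithm~\ref{alg} returns with probability at least $2/3$ a mesh control with $J(u)\ge J(0)$,
\[
\|\nabla\tJ(u)\|\le\gamma\sqrt{T\delta}\qquad\text{and}\qquad\|r_u\|_\infty\le\gamma+8\delta .
\]
It uses $\tO(dT^{3/2}/\gamma^2)$ queries and $\tO((dnT^{3/2}+N)/\gamma^2)$ additional gates.
\end{theorem}

\begin{proof}
Condition on all estimates being accurate. By Lemma~\ref{lem:step}, $\tJ$ never decreases. Since $|f|\le1$, every iterate has $\alpha|u|_2^2\le2$. Thus $|u|_1\le\sqrt{2T/\alpha}\le T$, and the algorithm does not abort.

The total gain is at most $2$, so there are at most $128/\gamma^2$ full steps and a short step must occur. The output then has $\max_j|r_j|\le\gamma$, and \eqref{eq:mesh} applies. Also $J(u)\ge\tJ(u)\ge J(0)$. The query count is Lemma~\ref{lem:track}(a) with $\beta=\gamma/8$. The gate count follows from Lemma~\ref{lem:grad} and $\tO(N)$ arithmetic operations per iteration.
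\end{proof}

Running the algorithm with $\gamma/2$ and $\delta\le\gamma/16$ solves Problem~\ref{prob}. Substituting \eqref{eq:dict} gives the entries of Table~\ref{tab}. On the mesh of \cite{LW}, the gate count is $\tO(dnT^2/\epsilon^{3/2}+T^2/\epsilon^2)$.

\section{Second-order stationary controls}

Escaping saddle points is left open in \cite{LW}. He et al.\ \cite{He} do so with a stated bound of $\tO(dT^{11/4}/\epsilon^5)$ in the present setting. We track the Hessian along with the gradient and add the usual negative-curvature step.

\begin{theorem}\label{thm:second}
Using $\tO(dT^{5/2}/\gamma^2)$ queries, one can find with probability at least $2/3$ a control $u$ that satisfies the guarantees of Theorem~\ref{thm:upper} and also
\[
D^2\tJ(u)[h,h]\le8\sqrt\gamma\,T|h|_2^2\quad\text{for all mesh controls }h .
\]
\end{theorem}

By Lemma~\ref{lem:der}, $\rho=8(T\delta)^{3/2}$ is a Lipschitz constant of $\nabla^2\tJ$. Applying the theorem with $\gamma/8$ thus gives the condition $\nabla^2\tJ\preceq\sqrt{\rho\epsilon}\,I$ of \cite{LW}. On their mesh the cost is $\tO(dT^3/\epsilon^{3/2})$. Compared with the bound stated in \cite{He}, this gains $\epsilon^{-7/2}$ and loses $T^{1/4}$.

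\begin{proof}
Put $\lambda=\sqrt\gamma$, $e_j=b_j/m_j$ and $K_{jl}=D^2f(u)[e_j,e_l]$. We first estimate all $K_{jl}$ within $\lambda$ along a path as in Lemma~\ref{lem:track}.

The entry $K_{jl}$ is the average of $D_ug_u[e_l]$ against $e_j$. That function is $8$-Lipschitz in $t$ by Lemma~\ref{lem:der}, so $|K_{jl}-K_{j'l}|\le8(|t_j-t_{j'}|+2\delta)$. Hence $\CO(T/\lambda)$ rows determine $K$ within $\lambda/4$. Indeed, if $\delta\ge\lambda/100$ we take all rows, and otherwise we take a $(\lambda/100)$-dense set of nodes.

For a chosen row $j$ and $\tau=\lambda/16$, the quotient $(g_{u+\tau e_j}-g_u)/\tau$ is within $4\tau=\lambda/4$ of $D_ug_u[e_j]$. We track its numerator within $\tau\lambda/4$ by Lemma~\ref{lem:track}(b). This costs $\tO(dT^{3/2}/(\gamma\lambda))$ queries per row and $\tO(dT^{5/2}/\gamma^2)$ in total. The form $D^2\tJ[h,h]$ is then known within $\lambda|h|_1^2\le\lambda T|h|_2^2$.

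Now take steps \eqref{eq:step}. After each short step, maximize the estimated form subject to $T|h|_2^2=1$, which is a classical eigenvalue problem. If the maximum is at most $7\lambda$, stop; the claimed bound holds. Otherwise move by $\lambda h$, where $h$ is the maximizer. Since $|h|_1\le1$ and $\max_j|r_j|\le\gamma$, Taylor's formula shows that $\tJ$ gains at least
\[
-\gamma\lambda+\tfrac12\lambda^2\cdot6\lambda-\tfrac86\lambda^3=\tfrac23\lambda^3 .
\]
So there are at most $3/\lambda^3$ such moves. Divide each into $\lceil16/\lambda\rceil$ equal substeps for the purpose of tracking. The path has $\CO(\gamma^{-2})$ points, all with $|u|_1\le T+1$, so Lemma~\ref{lem:track} applies.
\end{proof}

\section{A query lower bound}

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. Let $\Lambda=\log(eT/\gamma)$ and suppose $\min\{T,1/\gamma\}\ge C\Lambda^C$. Every quantum algorithm that solves Problem~\ref{prob} with probability at least $2/3$ makes at least $T/(\gamma^2\Lambda^C)$ queries on some instance with $d,n\le\Lambda^C$ and $2/T\le\alpha\le T$. The same holds for finding a mesh control with $\|\nabla\tJ\|\le\gamma\sqrt{T\delta}$, for any $N\ge\gamma^{-1/2}$.
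\end{theorem}

The hypothesis lets us assume that $\Lambda$ is large. Below, \emph{polylogarithmic} means $\Lambda^{\CO(1)}$ and \emph{negligible} means $e^{-\Omega(\Lambda^2)}$, with constants independent of $C$. The three lemmas of this section are proved in the appendices.

\subsection{The hidden input and the landscape}

Let $M$ be an odd integer with $\Lambda^7\le M\le1/\gamma$, and let $\ell\le T$ be a positive integer. Both are fixed later. Put $k=\lceil\Lambda^2\rceil$ and $K=\lfloor M/\Lambda^7\rfloor$. The hidden input is an array of signs $\xi_{ijrc}$ with the promise
\[
s_{ij}:=\sum_{r=1}^M\prod_{c=1}^\ell\xi_{ijrc}\in\{-1,1\}\qquad(1\le i\le K,\ 1\le j\le k).
\]
Define \emph{keys} in $\{\pm1\}^k$ by $\sigma_0=\sigma_1=(1,\dots,1)$ and $\sigma_{i+1,j}=\sigma_{ij}s_{ij}$. The last key $\sigma_{K+1}$ depends on every $s_i$.

Split the coordinates of $\R^{6k}$ into three registers of length $2k$. For $0\le i\le K+1$, the \emph{label} $a_i\in\R^{6k}$ is supported on register $i\bmod3$. There it consists of a counter, which is the binary expansion of $i$ written with $k$ signs, followed by $\sigma_i$. Set $a_{-1}=a_{K+2}=0$.

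Let $\mar_i(y)$ be the minimum of $a_{ij}y_j$ over the support of $a_i$. For $1\le i\le K+1$, define the \emph{room}
\[
B_i=\{y:\ \mar_{i-1}(y)\ge2\Lambda,\ \mar_i(y)\ge2\Lambda\},
\]
and let $B=\bigcup_iB_i$. A point is \emph{near} $B_i$ if both margins are at least $\Lambda$, and \emph{deep} in $B_i$ if both are at least $3\Lambda$. A register can match only one label. Hence a point is near at most two rooms, and these are consecutive.

Write $[\cdot]$ for coordinatewise clipping to $[-10\Lambda,10\Lambda]$. On $B$, define a forward and a backward potential:
\begin{align*}
P^+(y)&=\phantom{-}120k\Lambda\,i+\langle a_{i-1}+a_i+a_{i+1},[y]\rangle,&&i=\max\{i':y\in B_{i'}\},\\
P^-(y)&=-120k\Lambda\,i+\langle a_{i-2}+a_{i-1}+a_i,[y]\rangle,&&i=\min\{i':y\in B_{i'}\}.
\end{align*}
Add one more coordinate $y_0$, on which the rooms and potentials do not depend, and put $D=6k+1$. Let $P=P^+$ where $y_0\le-2\Lambda$ and $P=P^-$ elsewhere. Let $E=B_1\cup(B\cap\{y_0\le2\Lambda\})$. With $Z$ a standard Gaussian vector in $\R^D$, define
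\begin{align}
G(y)&=[y_0]+\mathbf 1_E(y)\Big(21\Lambda-2[y_0]+\frac{P(y)}M\Big)+\frac{\langle a_0+a_1,[y]\rangle}{\Lambda^3M},\label{eq:G}\\
\Phi(x)&=\E\Big[G(x+Z)+2\sum_{j=0}^{D-1}\min\{(x_j+Z_j)^2,64\Lambda^2\}\Big]-2\|x\|^2 .\label{eq:Phi}
\end{align}
By the choice of $K$, we have $|P|/M=\CO(\Lambda^{-4})$ and $|G|\le32\Lambda$.

The rooms form a plateau, on which a slope of size $1/M$ points to the next label. The coordinate $y_0$ and the backward potential route all other points to the first room.

\begin{lemma}\label{lem:land}
If $x$ is not deep in $B_{K+1}$, then $\max_j|\partial_j\Phi(x)|\ge1/(2\Lambda^3M)$.
\end{lemma}

\subsection{Realization as a control problem}

Set
\[
\kappa=\frac1{2D\Lambda},\qquad\eta=\frac1{200D\Lambda^2},\qquad R=\frac2{\eta\kappa},\qquad\alpha=\eta\kappa^2T,\qquad\omega_j=\frac{2\pi(j+1)}T .
\]
For $0\le j<D$, let $x_j(u)=\kappa\int_0^Tu(t)\cos(\omega_jt)\,dt$. Let $u_\perp$ be the component of $u$ orthogonal to these cosines.

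\begin{lemma}\label{lem:embed}
For some $\ell\ge T/\Lambda^{\CO(1)}$, each input $\xi$ defines an instance of Problem~\ref{prob} with this $\alpha$, with polylogarithmic $d$ and $n$, and with the following properties.
\begin{enumerate}
\item[(a)] If $\kappa\sqrt T\|u\|_2\le R$, then $J(u)=\eta\Phi(x(u))-\alpha\|u_\perp\|_2^2$ up to a negligible error.
\item[(b)] Neither $\mu$ nor $U_{\psi_0}$ depends on $\xi$. Each answer of $\mathcal P_{H_0}$ depends on at most one entry of $\xi$.
\item[(c)] The matrix $O$ depends only on $s_1,\dots,s_K$. Fix a row of $O$, an index $i$, and all $s_{i'}$ with $i'\ne i$. Then this row is the same for all but at most three values of $s_i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:adv}
With oracles satisfying (b) and (c), computing $\sigma_{K+1}$ with probability at least $2/3$ requires at least $KM\ell/4$ queries.
\end{lemma}

\subsection{Proof of the lower bound}

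\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h_j(t)=2\cos(\omega_jt)/(\kappa T)$. Adding $\tau h_j$ to $u$ adds $\tau$ to $x_j$ and leaves the other coordinates and $u_\perp$ unchanged. We claim that a solution $u$ of either problem satisfies
\begin{equation}\label{eq:claim}
2\alpha\|u\|_2\le3\sqrt T,\qquad|DJ(u)[h_j]|=\CO(D^2\gamma/\kappa).
\end{equation}
For Problem~\ref{prob}, this follows from $|g_u|\le2$ and the Cauchy--Schwarz inequality.

For the mesh problem, $\sum_lm_lr_l^2\le2\gamma^2T$. This gives $2\alpha|u|_2\le3\sqrt T$ and $|\sum_lh_j(t_l)\partial_l\tJ|=\CO(\gamma/\kappa)$. Put $\zeta=(\omega_j\delta)^2\|h_j\|_\infty$. The interpolant of $h_j$ is uniformly within $\CO(\zeta)$ of $h_j$. Also $m_l^{-1}\int b_lh_j=h_j(t_l)+\CO(\zeta)$, including at the endpoints, where $h_j'$ vanishes. So $\sum_lh_j(t_l)\partial_l\tJ$ differs from $DJ(u)[h_j]$ by $\CO(\zeta(T+\alpha|u|_1))=\CO(D^2/(\kappa N^2))$. This proves \eqref{eq:claim}.

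By \eqref{eq:claim}, $\kappa\sqrt T\|u+\tau h_j\|_2\le3R/4+\sqrt2\le R$ for $|\tau|\le1$. As functions of $\tau$, the two sides of Lemma~\ref{lem:embed}(a) have polylogarithmic second derivatives and a negligible difference. A difference quotient, with step equal to the square root of this error bound, shows that their first derivatives differ negligibly too. Therefore $\max_j|\partial_j\Phi(x(u))|\le\Lambda^{c}\gamma$ for an absolute constant $c$.

Choose $M$ to be the largest odd integer below $1/(4\Lambda^{c+3}\gamma)$. By Lemma~\ref{lem:land}, $x(u)$ is deep in $B_{K+1}$, so its signs reveal $\sigma_{K+1}$. Lemma~\ref{lem:adv} now gives at least $KM\ell/4\ge T/(\gamma^2\Lambda^{\CO(1)})$ queries.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:land}}

Write $\bar G(x)=\E\,G(x+Z)$. Then
\[
\partial_j\Phi=\partial_j\bar G+w(x_j),\qquad w(t)=-4\,\E\big[(t+Z_0)\mathbf 1\{|t+Z_0|>8\Lambda\}\big].
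\]
We have $tw(t)\le0$ for all $t$. The value $w(t)$ is negligible for $|t|\le7\Lambda$, and $|w(t)|\ge35\Lambda$ for $|t|>9\Lambda$. Since $|\partial_j\bar G|=|\E Z_jG(x+Z)|\le32\Lambda$, we may assume that all $|x_j|\le9\Lambda$. No clipping then occurs on the cube $Q=x+(-\Lambda,\Lambda)^D$. A room meets $Q$ only if $x$ is near it, and contains $Q$ if $x$ is deep in it.

The derivative $\partial_j\bar G$ is the Gaussian integral of the distributional derivative of $G$. The variation of $G$ on each axis-parallel line is polylogarithmic, so the part of this integral outside $Q$ is negligible. This gives the following rule.

\begin{quote}
$(*)$ Let $\varsigma=\pm1$ and $\varsigma x_j\le7\Lambda$. Suppose that in $Q$, along the direction $\varsigma e_j$, the function $G$ jumps only upward and has slope at least $\beta(y)$ between jumps, where $\beta$ is bounded. Then $\varsigma\,\partial_j\Phi(x)\ge\E\,\beta(x+Z)$, up to a negligible error.
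\end{quote}

If $x$ is not deep in $B_i$, some coordinate $j$ has $\varsigma=(a_{i-1}+a_i)_j\ne0$ and $\varsigma x_j<3\Lambda$. We call $\varsigma e_j$ an \emph{inward direction} for $B_i$. Motion in this direction never leaves $B_{i-1}$, $B_i$ or $B_{i+1}$. Indeed, each of these rooms either does not constrain coordinate $j$ or constrains it with the same sign.

\emph{Case 1: $x_0\ge-\Lambda$ and $x$ is deep in $B_1$.} On $Q$, the function $G$ is $-y_0$ plus a function of the other coordinates. Rule $(*)$ in the direction $-e_0$ gives $|\partial_0\Phi|\ge1/2$.

\emph{Case 2: $x_0\ge3\Lambda$ and $x$ is not deep in $B_1$.} On $Q$ we have $E=B_1$ and $P=P^-$. Along an inward direction for $B_1$, the function $G$ jumps only when $E$ is entered. That jump is upward, because $21\Lambda-2y_0\ge\Lambda$. The slope is at least $1/(\Lambda^3M)$, and $(*)$ applies.

In the remaining cases $x_0<3\Lambda$. Let $p=\Pr[x+Z\in E]$. Applying Cauchy--Schwarz to the derivative of the middle term of \eqref{eq:G} gives $\partial_0\Phi\ge1-42\Lambda\sqrt p$, up to a negligible error. We may therefore assume $p\ge(100\Lambda)^{-2}$. In particular, $x$ is near some room.

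In Cases 3 and 4 we find a direction $\varsigma e_j$ with $\varsigma x_j<3\Lambda$ along which, within $Q$, the set $E$ is never left, $P$ never jumps down, and $P$ has slope $1$. Then $(*)$ gives the bound $p/M-1/(\Lambda^3M)\ge1/(\Lambda^3M)$, up to a negligible error, which suffices.

\emph{Case 3: $x_0\le-3\Lambda$.} On $Q$ we have $E=B$ and $P=P^+$. Let $i$ be the largest index with $x$ near $B_i$. Only $B_{i-1}$ and $B_i$ can meet $Q$.

If $x$ is not deep in $B_i$, take an inward direction for $B_i$. The formulas for $P^+$ with indices $i-1$ and $i$ both contain $a_{i-1}+a_i$, so the slope is $1$. The index can only increase. An increase is an upward jump, since the inner products are at most $60k\Lambda$ in absolute value.

If $x$ is deep in $B_i$, then $i\le K$ by hypothesis. As $x$ is not near $B_{i+1}$, some coordinate has $\varsigma=a_{i+1,j}\ne0$ and $\varsigma x_j<\Lambda$. The index equals $i$ throughout $Q$, so the direction $\varsigma e_j$ works.

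\emph{Case 4: $-\Lambda\le x_0<3\Lambda$ and $x$ is not deep in $B_1$.} On $Q$ we have $P=P^-$, and each section of $E$ at fixed $y_0$ is $B$ or $B_1$. Let $i$ be the smallest index with $x$ near $B_i$. Only $B_i$ and $B_{i+1}$ can meet $Q$.

If $x$ is not deep in $B_i$, take an inward direction for $B_i$. The formulas for $P^-$ with indices $i$ and $i+1$ both contain $a_{i-1}+a_i$. The index can only decrease, which is an upward jump.

If $x$ is deep in $B_i$, then $i\ge2$. As $x$ is not near $B_{i-1}$, some coordinate has $\varsigma=a_{i-2,j}\ne0$ and $\varsigma x_j<\Lambda$. The index equals $i$ throughout $Q$, and $B_1$ misses $Q$, so the direction $\varsigma e_j$ works.

\emph{Case 5: $-3\Lambda<x_0<-\Lambda$.} On $Q$, the set $E$ is the union of the one or two rooms near $x$. Redefine $p$, as a function of $x$, to be the Gaussian measure of this union. Up to errors $\CO(\Lambda^{-4})$,
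\[
\partial_0\Phi=1-2p,\qquad\partial_j\Phi=(21\Lambda-2x_0)\,\partial_jp+w(x_j)\quad(j\ge1).
\]
We may thus assume $1/4\le p\le3/4$.

The indicator of the union is a monotone function of independent bits $\mathbf 1\{\varsigma_j(x_j+Z_j)\ge2\Lambda\}$. Let $\pi_j$ be the mean of bit $j$, and let $I_j$ be the probability that it is pivotal. With $\phi$ the standard normal density, $|\partial_jp|=\phi(x_j-2\varsigma_j\Lambda)I_j$. The Gaussian tail bound gives $\pi_j(1-\pi_j)\le2\phi(x_j-2\varsigma_j\Lambda)$. By the Efron--Stein inequality,
\[
\tfrac3{16}\le p(1-p)\le\sum_j\pi_j(1-\pi_j)I_j\le2\sum_j|\partial_jp| .
\]
So $|\partial_jp|\ge1/(64k)$ for some $j$. This forces $|x_j|\le3\Lambda$, so $w(x_j)$ is negligible and $|\partial_j\Phi|=\Omega(1/\Lambda)$. \qed

\section{Proof of Lemma~\ref{lem:embed}}

The system consists of $2D$ planar modes that record the control and three chains that read the input.

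\emph{Modes.} For each $0\le j<D$, take a \emph{main} and an \emph{auxiliary} copy of $L^2(\R^2)$. Each copy contributes $\omega_j\mathsf L$ to $H_0$ and $-\kappa\mathsf p_1$ to $\mu$. Here $\mathsf L$ is the angular momentum and $\mathsf p_1,\mathsf p_2$ are the momenta.

Start from the real Gaussian wave function whose position density is standard normal. Project it onto the disc of momenta of length at most $\Lambda$ and normalize. This changes it negligibly and gives a radial state $\varphi$, which is the initial state of every mode.

The operator $\mathsf L$ generates rotations and $\mathsf p_1$ generates translations. So the state at time $t$ is the translate of $\varphi$ by
\[
z_j(t)=\kappa\int_0^te^{i\omega_j(t-t')}u(t')\,dt'\in\mathbb C=\R^2 .
\]
Note that $\operatorname{Re}z_j(T)=x_j(u)$. The first position coordinates $y_j$ of the main modes at time $T$ therefore have the law of $x(u)+Z$, up to a negligible error.

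\emph{Truncation.} Let $V_0$ be spanned by the vectors $\mathsf p_1^a\mathsf p_2^{a'}\varphi$ with $a+a'\le N_0=\lceil6\Lambda R\rceil$. It is invariant under $\mathsf L$, which has norm at most $N_0$ there. Compress $\mathsf p_1$ to $V_0$; the compression has norm at most $\Lambda$.

In the interaction picture, the exact and the compressed Dyson series applied to $\varphi$ agree through order $N_0$. Both evolutions preserve the momentum disc. Since $\kappa\|u\|_1\le R$ in (a), both tails are at most $\sum_{a>N_0}(\Lambda R)^a/a!$, which is negligible.

Cut the $y_j$ axis at $-2\Lambda,0,2\Lambda$ into four bins, with projectors $\Pi_1,\dots,\Pi_4$. The Hilbert space of a mode will be $V=\bigoplus_a\Pi_aV_0\supseteq V_0$, with an orthonormal basis adapted to this sum. The two compressed operators are extended by zero from $V_0$ to $V$. The dimension of $V$ is polylogarithmic, and the bin projectors are diagonal. Moreover $\|\mu\|\le2D\kappa\Lambda=1$.

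\emph{Chains.} Put
\[
\theta=(10DR)^{-2},\qquad\ell_0=\lfloor T/10\rfloor,\qquad\ell=\lfloor\theta^2\ell_0/2\rfloor .
\]
Each register has one chain. It consists of a position in $\{0,\dots,\ell_0\}$ starting at $0$, a qubit starting in $|+\rangle$, and a pair $(j,r)$ in uniform superposition over $j\le k$ and $r\le M$. It contributes to $H_0$ the hopping amplitude $\frac\pi{2T}\sqrt{(q+1)(\ell_0-q)}$ between positions $q$ and $q+1$.

A hop across the $c$th of the last $\ell$ edges also applies a Pauli $Z$ to the qubit if $\xi_{ijrc}=-1$. Here $i$ is the number spelled by the signs of the counter coordinates of this register in the \emph{auxiliary} modes. If $i\notin\{1,\dots,K\}$, no gate is applied.

For fixed $i,j,r$, the chain Hamiltonian is equivalent, by a position-dependent unitary on the qubit, to $\pi/T$ times the $x$-component of a spin $\ell_0/2$. Its norm is at most $\pi/20$, and the position at time $t$ is binomial with parameters $\ell_0$ and $\sin^2(\pi t/2T)$. Thus $\|H_0\|\le3\pi/20+4\pi D^2N_0/T\le1$. The input affects only the signs of hopping entries, and each such entry involves one sign $\xi_{ijrc}$. This proves (b).

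On each chain, let $S_j=k\,|j\rangle\langle j|\otimes X$, where the Pauli $X$ acts on the qubit. We claim that for $1\le i\le K$ and the chain of register $i\bmod3$,
\begin{equation}\label{eq:hint}
\mar_i(x(u))\ge\Lambda\quad\Longrightarrow\quad\langle S_j\rangle=s_{ij}/M\ \text{ at time $T$, up to a negligible error.}
\end{equation}
To see this, compare with the evolution in which that chain always uses the index $i$. In this comparison evolution, the chain is decoupled from the modes. It ends at position $\ell_0$, with $X$-eigenvalue $\prod_c\xi_{ijrc}$ in the branch $(j,r)$. Hence $\langle S_j\rangle=s_{ij}/M$ exactly.

The difference of the two Hamiltonians has norm at most $1$. It annihilates the states whose position is below $\ell_0-\ell$, and also the states whose auxiliary signs spell $i$. We check that one of these two conditions holds at each time.
\begin{itemize}
\item For $t\le(1-\theta)T$, the distance to the end of the chain is binomial with mean at least $\theta^2\ell_0\ge2\ell$. It is at most $\ell$ with probability at most $e^{-\theta^2\ell_0/8}$, which is negligible.
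\item For $t\ge(1-\theta)T$, every mode has $|z_{j'}(t)-z_{j'}(T)|\le R(2\pi D\theta+\sqrt\theta)\le1$. By the margin assumption, the signs spell $i$ except with negligible probability.
\end{itemize}
Duhamel's formula now gives \eqref{eq:hint}.

\emph{Observable.} Start from multiplication by
\[
\eta\Big(G(y)+2\sum_j\min\{y_j^2,64\Lambda^2\}\Big)
\]
on the main modes. Where $G$ uses $P^+$ with index $i\le K$, the key part of $a_{i+1}$ contributes to $G$ the term
\[
\sum_{j=1}^k\frac{s_{ij}}M\,\sigma_{ij}\,[y_{j'}],
\]
where $j'$ is the $j$th key coordinate of register $(i+1)\bmod3$. In this term, replace the number $s_{ij}/M$ by the operator $S_j$ of the chain of register $i\bmod3$. Let $O$ be the compression of the result to the spaces $V$. Then
\[
\|O\|\le\eta(32\Lambda+10k\Lambda+128D\Lambda^2)\le1 .
\]
The matrix $O$ is block diagonal with respect to products of bins. Each block is a sum of polylogarithmically many single-mode operators, some multiplied by an $S_j$. So $O$ has polylogarithmic sparsity, as do $H_0$ and $\mu$. After padding the dimension to a power of two, $n$ is polylogarithmic as well.

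The main modes never interact with the rest of the system, so the expectation of each replaced term factorizes. Its main-mode factor is supported in $B_i$. That factor is negligible unless $x(u)$ is near $B_i$, and in that case \eqref{eq:hint} applies. Hence $f(u)$ is $\eta$ times the expectation in \eqref{eq:Phi}, up to a negligible error. Orthogonality of the cosines gives $\alpha\|u\|_2^2=2\eta\|x(u)\|^2+\alpha\|u_\perp\|_2^2$. This proves (a).

For (c), a row of $O$ fixes the bins, and hence a counter $i'$ and a proposed key in each of the three registers. The row is determined by which proposed keys equal the true $\sigma_{i'}$, and by the keys whose index is at most that of a correct proposal. No later key is needed, because $s_{i'}$ was replaced by operators. If $i'\le i$, none of this information depends on $s_i$. If $i'>i$, the proposal is correct for at most one value of $s_i$. \qed

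\section{Proof of Lemma~\ref{lem:adv}}

Fix $(i,j)$. Among the arrays $(\xi_{ijrc})_{r,c}$ that satisfy the promise, join two if they differ in one entry. This graph is regular of degree $\ell(M+1)/2$, and every edge flips $s_{ij}$. Let $A_{ij}$ be its adjacency matrix divided by the degree. On the space spanned by all valid inputs, define
\[
\Gamma_i=\prod_{j=1}^k\frac{I+A_{ij}}2,\qquad\Gamma=\frac1K\sum_{i=1}^K\Gamma_i .
\]
The factors act on different tensor components, and $0\preceq\Gamma_i\preceq I$. If $\Pi$ projects onto one value of $s_i$, then $\Pi\Gamma_i\Pi=2^{-k}\Pi$. Therefore
\begin{equation}\label{eq:small}
\|\Gamma_i\Pi\|\le\|\Gamma_i^{1/2}\Pi\|\le2^{-k/2}.
\end{equation}
By taking direct sums, this remains true when the value depends on the other $s_{i'}$ and on a basis state of the algorithm.

Run the algorithm on the uniform superposition of valid inputs, with measurements deferred, and follow the expectation of $\Gamma$. It starts at $1$. At the end, the projector onto a correct output is of the type in \eqref{eq:small} for every $i$. So the final state $\Psi$ has $\|\Gamma_i^{1/2}\Psi\|\le2^{-k/2}+3^{-1/2}$, and the expectation of $\Gamma$ is at most $1/2$.

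Operations that do not depend on the input preserve this expectation. A query changes it by at most $\max\|[\Gamma,\mathcal U]\|$, where $\mathcal U$ ranges over the actions of the oracle at fixed query indices.

For $\mathcal P_{H_0}$, the unitary $\mathcal U$ depends on one entry $\xi_{ijrc}$. It commutes with everything in $\Gamma$ except the part of $A_{ij}$ that flips this entry. That part is a matching of norm at most $2/(\ell(M+1))$. Hence $\|[\Gamma,\mathcal U]\|\le2/(KM\ell)$.

For $\mathcal P_O$, property (c) gives, for each $i$, a decomposition $\mathcal U=\mathcal U_0+\Pi(\mathcal U-\mathcal U_0)\Pi$. Here $\mathcal U_0$ is a unitary commuting with $\Gamma_i$, and $\Pi$ is a sum of at most three orthogonal projectors as in \eqref{eq:small}. Thus $\|[\Gamma_i,\mathcal U]\|\le12\cdot2^{-k/2}$. This is negligible, and in particular smaller than $2/(KM\ell)$.

The expectation must fall by at least $1/2$, so at least $KM\ell/4$ queries are made. \qed

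\end{document}
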